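\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\ud}{\mathrm{d}}

\title{Minimum energy with finite horizon: a short proof\\
of the Riccati equation on its maximal domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the least energy needed to steer the system $y'=Ay+Bu$, in a Hilbert space, from $0$ to $x$ in time $t$. We assume that $A$ generates an exponentially stable semigroup, that $B$ is bounded, and that the system is null controllable at time $T_0$. Acquistapace and Gozzi stated that, for $t\ge T_0$, the operator of the value function solves a non-standard Riccati equation on $D(A)\cap\Ran(Q_t)$, where $Q_t$ is the controllability operator.

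We give a short, self-contained proof that this operator is a solution in their sense, that is, on a dense set (Theorem \ref{th:main}). The particular set named in their statement is too large in general, as a transport equation shows. On that set we prove the equation with one additional term, the covariation of the optimal controls. This determines the largest set on which the equation itself holds. It is the whole of $D(A)\cap\Ran(Q_t)$ when $\Ran(Q_t)\subseteq D(A)$, when the semigroup is analytic, and when it is a group (Corollary \ref{co:full}).
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the minimum energy needed to move a linear system from the equilibrium $0$ to a given state in a given time. Such quantities appear as rate functions in large deviations and in non-equilibrium statistical physics; see \cite{DPZ,AG} and their references. The main theorem of Acquistapace and Gozzi \cite[Theorem 4.12]{AG} says that the value function solves a Riccati equation (RE) whose linear part has the sign opposite to the usual one. Our aim is a simpler proof. The argument also shows that one clause of that theorem, which names the set where the equation holds, is false, and it produces the correct set.

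\subsection{The problem and the main results}

Let $V(t,x)$ be the infimum of $\frac12\int_0^t\|u(r)\|_U^2\,\ud r$ over the controls for which
\begin{equation}\label{eq:state}
y'=Ay+Bu,\qquad y(0)=0,
\end{equation}
gives $y(t)=x$. Here $A$ generates an exponentially stable semigroup on a Hilbert space $X$, $B:U\to X$ is bounded, and the system is null controllable at time $T_0$. The function $2V(t,\cdot)$ is the quadratic form of $R_V(t)=Q_t^{-1}$, the pseudoinverse of the controllability operator. The associated RE is
\begin{equation}\label{eq:REX}
\frac{\ud}{\ud t}\langle R(t)x,y\rangle_X=-\langle Ax,R(t)y\rangle_X-\langle R(t)x,Ay\rangle_X-\langle B^*R(t)x,B^*R(t)y\rangle_U .
\end{equation}
It has a second version, \eqref{eq:REH} below, in the space $H$ of reachable states, where $V$ is represented by a bounded operator $P_V(t)$. A solution is required to satisfy the equation, at each time, for $x,y$ in a dense set.

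Theorem 4.12 of \cite{AG} asserts that $P_V$ and $R_V$ are solutions on $[T_0,\infty[$, and that the dense set may be taken to be $D(A)\cap\Ran(Q_t)$. Under the same assumptions we prove the following.
\begin{itemize}
\item $P_V$ and $R_V$ are solutions on $[T_0,\infty[$ (Theorem \ref{th:main}).
\item For all $x,y\in D(A)\cap\Ran(Q_t)$ the equations hold after a term $[x,y]_t$ is subtracted from the right-hand side. This term is a nonnegative symmetric form, and its null space $D_t$ is the largest set on which the uncorrected equations hold (Theorem \ref{th:main}).
\item $D_t=D(A)\cap\Ran(Q_t)$ if $\Ran(Q_t)\subseteq D(A)$, or if the semigroup is analytic or a group (Corollary \ref{co:full}). This covers the examples of \cite{AG} which satisfy the assumptions of their theorem.
\item In general $D_t\ne D(A)\cap\Ran(Q_t)$. In Subsection \ref{ss:transport} the two sides of \eqref{eq:REX} equal $0$ and $1$ at a point of the latter set.
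\end{itemize}
Thus we do not prove the statement of \cite{AG} word for word, because it is false. We prove it with the largest domain for which it is true. The uniqueness results of \cite{AG} and their analysis of the commuting case are not discussed here.

The proof uses two facts about $Q_t$. The first is the inequality
\[
Q_t\le Q_s\le\bigl(1+\kappa\min\{s-t,1\}\bigr)Q_t,\qquad T_0\le t<s\le\infty .
\]
By duality it shows at once that the reachable space does not depend on $t\ge T_0$ and that $P_V$ is bounded and Lipschitz continuous. This replaces what is needed from the six lemmas of \cite[Subsection 4.1]{AG}, and also the construction of perturbed controls by which continuity is proved in \cite[Proposition 4.8]{AG}. The second is the identity $e^{hA}Q_te^{hA^*}=Q_{t+h}-Q_h$. Expanding it at $h=0$ gives the Lyapunov equation together with the term $[x,y]_t$, and replaces the study of $AQ_t$ and its adjoint in \cite[Section 3]{AG}. No result of \cite{AG} is used in the proof.

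Several ingredients come from earlier work. Obtaining the RE by inverting a Lyapunov equation is classical in finite dimension (see \cite{Moore,Scherpen}). The space $H$, the dense set $Q_t(D(A^*))$ and the difference quotient in Proposition \ref{pr:value}(iii) are taken from \cite{AG}. The duality is a form of Douglas' lemma \cite{Douglas}. That null controllability makes the reachable space constant is well known \cite{DPZ}; we follow the usual argument and keep track of how the constant depends on $s-t$. The expression for $[x,y]_t$ is a deterministic instance of the covariation of Russo and Vallois \cite{RV}. We have not found the corrected equation or the counterexample in the literature.

\subsection{Plan of the paper}

Section \ref{se:problem} fixes the assumptions and the notation. Section \ref{se:lyap} treats the Lyapunov equation. Section \ref{se:riccati} studies the space $H$ and the value function, and proves the main theorem. Section \ref{se:examples} contains the counterexample and two further examples. An elementary lemma on pseudoinverses is proved in the Appendix.

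\section{Minimum energy problems}\label{se:problem}

\subsection{Assumptions}

We write $\Ran(F)$ for the range of a bounded operator $F$. Its pseudoinverse $F^{-1}$ maps $z\in\Ran(F)$ to the unique preimage of $z$ in $[\ker F]^\perp$. The following assumption is in force throughout.

\begin{Assumption}\label{hp:main}
$X$ and $U$ are real separable Hilbert spaces, $B\in\Lc(U,X)$, and $A$ generates a $C_0$-semigroup on $X$ with $\|e^{tA}\|\le Me^{-\omega t}$ for all $t\ge0$, where $M,\omega>0$.
\end{Assumption}

Recall that $e^{tA^*}=(e^{tA})^*$ is a $C_0$-semigroup with densely defined generator $A^*$ \cite[Section 1.10]{Pazy}. For $0\le t\le\infty$ the controllability operator is
\[
Q_tp=\int_0^te^{rA}BB^*e^{rA^*}p\,\ud r,\qquad p\in X.
\]
It is bounded, selfadjoint and nonnegative, since
\begin{equation}\label{eq:form}
\langle Q_tp,q\rangle_X=\int_0^t\langle B^*e^{rA^*}p,B^*e^{rA^*}q\rangle_U\,\ud r .
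\end{equation}
From Section \ref{se:riccati} on we also require null controllability at some time.

\begin{Assumption}\label{hp:NC}
$\Ran(e^{T_0A})\subseteq\Ran(Q_{T_0}^{1/2})$ for some $T_0>0$.
\end{Assumption}

\subsection{General formulation}\label{ss:general}

Controls belong to $L^2(0,t;U)$, and \eqref{eq:state} is understood in the mild sense. The following facts are classical \cite[Part IV, Theorem 2.3]{Zabczyk}. The set of states reachable from $0$ in time $t$ is $\Ran(Q_t^{1/2})$, and on this set
\[
V(t,x)=\tfrac12\|Q_t^{-1/2}x\|_X^2 .
\]
If $x=Q_tp$, the optimal control is $r\mapsto B^*e^{(t-r)A^*}p$. These facts explain the meaning of the main theorem, but its proof does not use them.

\section{The Lyapunov equation}\label{se:lyap}

We need the Lyapunov equation at vectors $p$ of which we know only that $Q_tp\in D(A)$. At such vectors it has an additional term. For $h>0$ put $\Delta_h=e^{hA^*}-I$, so that $\Delta_h^*=e^{hA}-I$.

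\begin{Proposition}\label{pr:lyap}
Let $0<t<\infty$.
\begin{itemize}
\item[(i)] If $x=Q_tp$ and $y=Q_tq$ belong to $D(A)$, the limit
\begin{equation}\label{eq:bracket}
[x,y]_t:=\lim_{h\to0^+}\frac1h\langle Q_t\Delta_hp,\Delta_hq\rangle_X
\end{equation}
exists and depends only on $x,y$. It is a nonnegative symmetric bilinear form on $D(A)\cap\Ran(Q_t)$, and
\begin{equation}\label{eq:lyap}
\langle B^*e^{tA^*}p,B^*e^{tA^*}q\rangle_U=\langle Ax,q\rangle_X+\langle p,Ay\rangle_X+\langle B^*p,B^*q\rangle_U+[x,y]_t .
\end{equation}
\item[(ii)] If $p\in D(A^*)$, then $x=Q_tp\in D(A)$ and $[x,x]_t=0$.
\end{itemize}
\end{Proposition}

\begin{proof}
A change of variable gives $e^{hA}Q_te^{hA^*}=Q_{t+h}-Q_h$, that is,
\begin{equation}\label{eq:key}
Q_{t+h}-Q_t-Q_h=\Delta_h^*Q_t+Q_t\Delta_h+\Delta_h^*Q_t\Delta_h .
\end{equation}
Divided by $h$, the left-hand side converges strongly to $e^{tA}BB^*e^{tA^*}-BB^*$ as $h\to0^+$.

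(i) Apply \eqref{eq:key} to $p$ and take the inner product with $q$. The right-hand side becomes
\[
\langle\Delta_h^*x,q\rangle_X+\langle p,\Delta_h^*y\rangle_X+\langle Q_t\Delta_hp,\Delta_hq\rangle_X .
\]
Since $h^{-1}\Delta_h^*x\to Ax$ and $h^{-1}\Delta_h^*y\to Ay$, the limit \eqref{eq:bracket} exists and satisfies \eqref{eq:lyap}. As a function of $(p,q)$ it is bilinear, symmetric and nonnegative. If $Q_tk=0$, then \eqref{eq:form} and continuity give $B^*e^{rA^*}k=0$ on $[0,t]$, so by \eqref{eq:lyap} the limit is zero for $p=q=k$. By the Cauchy--Schwarz inequality, adding $k$ to $p$ or to $q$ does not change the limit.

(ii) Here $h^{-1}\Delta_hp\to A^*p$, while $\Delta_h^*$ is uniformly bounded and tends strongly to $0$. Hence the last two terms of \eqref{eq:key}, applied to $p$ and divided by $h$, converge in $X$. So $h^{-1}\Delta_h^*x$ converges too, which means that $x\in D(A)$. Finally $\|\Delta_hp\|_X=O(h)$ gives $[x,x]_t=0$.
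\end{proof}

\begin{Remark}
Let $v(r)=B^*e^{rA^*}p$, which on $[0,t]$ is the optimal control for $x=Q_tp$ read backwards in time. By \eqref{eq:form},
\begin{equation}\label{eq:qv}
[x,x]_t=\lim_{h\to0^+}\frac1h\int_0^t\|v(r+h)-v(r)\|_U^2\,\ud r .
\end{equation}
Thus $[x,x]_t$ is the quadratic variation of the optimal control, in the sense of \cite{RV}.
\end{Remark}

\section{The Riccati equation}\label{se:riccati}

In this section Assumptions \ref{hp:main} and \ref{hp:NC} both hold.

\subsection{The space $H$ and its properties}

For $0<t\le\infty$ we equip $H_t=\Ran(Q_t^{1/2})$ with the inner product and norm
\[
\langle x,y\rangle_t=\langle Q_t^{-1/2}x,Q_t^{-1/2}y\rangle_X,\qquad\|x\|_t=\|Q_t^{-1/2}x\|_X .
\]
It is a Hilbert space, because $Q_t^{1/2}$ maps $[\ker Q_t]^\perp$ isometrically onto it. We put $H=H_\infty$ and $X_0=[\ker Q_\infty]^\perp$. The first lemma holds for any bounded nonnegative selfadjoint operator in place of $Q_t$, and is proved in the Appendix.

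\begin{Lemma}\label{le:dual}
Let $0<t\le\infty$.
\begin{itemize}
\item[(i)] $\langle Q_tp,y\rangle_t=\langle p,y\rangle_X$ for all $p\in X$ and $y\in H_t$.
\item[(ii)] Let $x\in X$ and $a\ge0$. Then $x\in H_t$ with $\|x\|_t\le a$ if and only if $|\langle x,p\rangle_X|\le a\|Q_t^{1/2}p\|_X$ for all $p\in X$.
\end{itemize}
\end{Lemma}

\begin{Lemma}\label{le:H}
There is $\kappa\ge0$ such that, for $T_0\le t<s\le\infty$ and $\varepsilon=\kappa\min\{s-t,1\}$, we have $\ker Q_t=\ker Q_s$, $H_t=H_s$ as sets, and
\begin{equation}\label{eq:norms}
\|x\|_s^2\le\|x\|_t^2\le(1+\varepsilon)\|x\|_s^2\qquad\forall x\in H .
\end{equation}
Moreover $e^{T_0A}\in\Lc(X,H)$, and $Q_t(D(A^*))$ is dense both in $H$ and in $X_0$.
\end{Lemma}

\begin{proof}
The operator $N=Q_{T_0}^{-1/2}e^{T_0A}$ is closed and, by Assumption \ref{hp:NC}, defined on all of $X$. So it is bounded, and $e^{T_0A^*}=N^*Q_{T_0}^{1/2}$. Since $Q_{T_0}\le Q_t$, with $c=M\|B\|\,\|N\|$ we get
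\[
\|B^*e^{rA^*}p\|_U^2\le c^2e^{-2\omega(r-T_0)}\langle Q_tp,p\rangle_X\qquad\forall r\ge T_0,\quad\forall p\in X.
\]
Integrating over $t<r<s$, and setting $\kappa=c^2\max\{1,1/(2\omega)\}$, we obtain
\[
Q_t\le Q_s\le(1+\varepsilon)Q_t .
\]
Hence the kernels coincide, and Lemma \ref{le:dual}(ii) gives $H_t=H_s$ and \eqref{eq:norms}. In particular $\|e^{T_0A}z\|_H\le\|e^{T_0A}z\|_{T_0}=\|Nz\|_X$ for $z\in X$.

If $y\in H_t$ is orthogonal in $H_t$ to $Q_t(D(A^*))$, then by Lemma \ref{le:dual}(i) it is orthogonal in $X$ to $D(A^*)$, so $y=0$. This proves density in $H_t$, and hence in $H$. If $y\in X_0$ is orthogonal in $X$ to $Q_t(D(A^*))$, then $Q_ty=0$, so again $y=0$.
\end{proof}

\subsection{Properties of the value function}

Let $T_0\le t<\infty$. By Lemma \ref{le:H}, the operator $L_t=Q_\infty^{1/2}Q_t^{-1/2}$ is bounded on $H$ and satisfies $\langle L_tx,L_ty\rangle_H=\langle x,y\rangle_t$. As in \cite{AG} we define $P_V(t)=L_t^{*H}L_t$, the adjoint being taken in $H$. Equivalently,
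\begin{equation}\label{eq:PV}
\langle P_V(t)x,y\rangle_H=\langle x,y\rangle_t\qquad\forall x,y\in H .
\end{equation}
Thus $P_V(t)$ is selfadjoint and $V(t,x)=\frac12\langle P_V(t)x,x\rangle_H$.

We also put $R_V(t)=Q_t^{-1}$. As the inverse of the injective operator $Q_t|_{X_0}$, it is a positive selfadjoint operator in $X_0$. Its square root is $Q_t^{-1/2}$, so its quadratic form is again $\langle\cdot,\cdot\rangle_t$, with domain $H$.

\begin{Proposition}\label{pr:value}
Let $T_0\le t<\infty$.
\begin{itemize}
\item[(i)] $I\le P_V(t)\le(1+\kappa)I$, and $P_V:[T_0,\infty[\,\to\Lc(H)$ is Lipschitz continuous.
\item[(ii)] $P_V(t)Q_t=Q_\infty$. For $x\in H$ we have $P_V(t)x\in\Ran(Q_\infty)$ if and only if $x\in\Ran(Q_t)$, and then $Q_\infty^{-1}P_V(t)x=Q_t^{-1}x$.
\item[(iii)] If $x=Q_tp$ and $y=Q_tq$, then $s\mapsto P_V(s)x$ is differentiable in $H$ at $s=t$ (from the right if $t=T_0$), and
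\begin{equation}\label{eq:der}
\frac{\ud}{\ud s}\langle P_V(s)x,y\rangle_H\Big|_{s=t}=-\langle B^*e^{tA^*}p,B^*e^{tA^*}q\rangle_U .
\end{equation}
\end{itemize}
\end{Proposition}

\begin{proof}
(i) The bounds are \eqref{eq:norms} with $s=\infty$. For $t<s<\infty$, \eqref{eq:norms} then gives
\[
0\le P_V(t)-P_V(s)\le\kappa(1+\kappa)(s-t)I .
\]

(ii) For $p\in X$ and $y\in H$, \eqref{eq:PV} and Lemma \ref{le:dual}(i) give
\[
\langle P_V(t)Q_tp,y\rangle_H=\langle p,y\rangle_X=\langle Q_\infty p,y\rangle_H .
\]
The remaining claims follow because $P_V(t)$ is injective and $\ker Q_t=\ker Q_\infty$.

(iii) Let $s\ge T_0$. By (ii), $P_V(t)x=Q_\infty p=P_V(s)Q_sp$. Hence
\[
P_V(s)x-P_V(t)x=-P_V(s)(Q_s-Q_t)p=-P_V(s)\,e^{T_0A}\int_t^se^{(r-T_0)A}BB^*e^{rA^*}p\,\ud r .
\]
The integrand is continuous in $X$, $e^{T_0A}\in\Lc(X,H)$, and $P_V$ is continuous. So the derivative exists in $H$ and equals $-P_V(t)z$, where $z=e^{tA}BB^*e^{tA^*}p\in H$. Finally $\langle P_V(t)z,y\rangle_H=\langle z,Q_tq\rangle_t=\langle z,q\rangle_X$, which is \eqref{eq:der}.
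\end{proof}

\subsection{The value function solves the Riccati equation}

In the space $H$ the RE reads
\begin{equation}\label{eq:REH}
\begin{split}
\frac{\ud}{\ud t}\langle P(t)x,y\rangle_H={}&-\langle Ax,Q_\infty^{-1}P(t)y\rangle_X-\langle Q_\infty^{-1}P(t)x,Ay\rangle_X\\
&-\langle B^*Q_\infty^{-1}P(t)x,B^*Q_\infty^{-1}P(t)y\rangle_U .
\end{split}
\end{equation}
We use the notion of solution of \cite[Definition 4.10]{AG}.

\begin{Definition}\label{df:sol}
A strongly continuous function $P$ on $[T_0,\infty[$, with values in the bounded nonnegative selfadjoint operators on $H$, is a \emph{solution} of \eqref{eq:REH} if for every $t\ge T_0$ there is a dense set $D_P(t)\subseteq H$ such that, for all $x,y\in D_P(t)$, every term of \eqref{eq:REH} is defined at time $t$ and equality holds.

A function $R$ on $[T_0,\infty[$, with values in the positive selfadjoint (possibly unbounded) operators in $X_0$, is a \emph{solution} of \eqref{eq:REX} if the same is true of \eqref{eq:REX} on sets $D_R(t)$ dense in $X_0$.
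\end{Definition}

Derivatives are taken with $x,y$ fixed, and from the right at $T_0$. Since the domain of $R(t)$ is allowed to vary with $t$, the function differentiated in \eqref{eq:REX} is the form $\langle R(t)^{1/2}x,R(t)^{1/2}y\rangle_X$. It equals $\langle R(t)x,y\rangle_X$ whenever $x\in D(R(t))$. Extending $R(t)$ by zero on $\ker Q_\infty$ gives a closed, densely defined operator in $X$, as required in \cite{AG}.

\begin{Theorem}\label{th:main}
Let Assumptions \ref{hp:main} and \ref{hp:NC} hold, and for $t\ge T_0$ put
\[
D_t=\{x\in D(A)\cap\Ran(Q_t):\ [x,x]_t=0\}.
\]
\begin{itemize}
\item[(i)] For all $x,y\in D(A)\cap\Ran(Q_t)$, equation \eqref{eq:REH} with $P=P_V$ and equation \eqref{eq:REX} with $R=R_V$ agree term by term, all their terms are defined, and
\begin{equation}\label{eq:exact}
\begin{split}
\frac{\ud}{\ud t}\langle P_V(t)x,y\rangle_H={}&-\langle Ax,Q_t^{-1}y\rangle_X-\langle Q_t^{-1}x,Ay\rangle_X\\
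&-\langle B^*Q_t^{-1}x,B^*Q_t^{-1}y\rangle_U-[x,y]_t .
\end{split}
\end{equation}
\item[(ii)] $P_V$ is a solution of \eqref{eq:REH} and $R_V$ is a solution of \eqref{eq:REX} on $[T_0,\infty[$, with $D_{P_V}(t)=D_{R_V}(t)=D_t$. The set $D_t$ is a subspace containing $Q_t(D(A^*))$. Both equations hold also when $x\in D_t$ and $y\in D(A)\cap\Ran(Q_t)$.
\item[(iii)] Every possible choice of $D_{P_V}(t)$ or $D_{R_V}(t)$ is contained in $D_t$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) The left-hand sides agree because both are the derivative of $\langle x,y\rangle_t$. The right-hand sides are defined and agree by Proposition \ref{pr:value}(ii). Inserting \eqref{eq:lyap} into \eqref{eq:der}, with $p=Q_t^{-1}x$ and $q=Q_t^{-1}y$, gives \eqref{eq:exact}.

(ii) By the Cauchy--Schwarz inequality, $[x,y]_t=0$ whenever $x\in D_t$. So $D_t$ is a subspace, and for such $x$ formula \eqref{eq:exact} is the RE. By Proposition \ref{pr:lyap}(ii), $D_t$ contains $Q_t(D(A^*))$, which is dense in $H$ and in $X_0$ by Lemma \ref{le:H}. Positivity and continuity of $P_V$ are given by Proposition \ref{pr:value}(i).

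(iii) If the terms of either equation are defined for $y=x$, then $x\in D(A)\cap\Ran(Q_t)$; for \eqref{eq:REH} this follows from Proposition \ref{pr:value}(ii). If the equation holds, \eqref{eq:exact} forces $[x,x]_t=0$.
\end{proof}

\begin{Remark}
The term $[x,y]_t$ is lost in the last computation of the proof of \cite[Theorem 4.12]{AG}. The Lyapunov identity used there is established on $D((AQ_t)^*)$, but it is applied to $Q_t^{-1}x$, which is only known to belong to $D(AQ_t)$.
\end{Remark}

The domain stated in \cite{AG} is nevertheless correct in several common cases.

\begin{Corollary}\label{co:full}
Let Assumptions \ref{hp:main} and \ref{hp:NC} hold and let $t\ge T_0$. Then $D_t=D(A)\cap\Ran(Q_t)$ in each of the following cases:
\begin{itemize}
\item[(a)] $\Ran(Q_t)\subseteq D(A)$;
\item[(b)] the semigroup is analytic;
\item[(c)] the semigroup extends to a $C_0$-group.
\end{itemize}
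\end{Corollary}

\begin{proof}
Let $x=Q_tp\in D(A)$.

(a) By the closed graph theorem $AQ_t$ is bounded. So, by \eqref{eq:lyap}, $p\mapsto[Q_tp,Q_tp]_t$ is continuous on $X$. It vanishes on the dense set $D(A^*)$, hence everywhere.

(b) Analyticity gives $\|Ae^{rA}\|\le C/r$ for $0<r\le t+1$ \cite[Section 2.5]{Pazy}. Hence $\|e^{(r+h)A}-e^{rA}\|\le\min\{2M,Ch/r\}$ for $0<r\le t$ and $0<h\le1$, and the same bound holds for the adjoints. Putting $r=h\rho$ in \eqref{eq:qv}, we get
\[
[x,x]_t=\lim_{h\to0^+}\int_0^{t/h}\|v(h\rho+h)-v(h\rho)\|_U^2\,\ud\rho .
\]
The integrand is at most a constant times $\min\{1,\rho^{-2}\}$. For each $\rho$ it tends to $0$, because $v$ is continuous at $0$. By dominated convergence the limit is $0$.

(c) By \eqref{eq:key}, $e^{hA}Q_t\Delta_hp=(Q_{t+h}-Q_t-Q_h)p-\Delta_h^*x=O(h)$. Applying $e^{-hA}$ gives $Q_t\Delta_hp=O(h)$. Since $\Delta_hp\to0$, the limit \eqref{eq:bracket} with $q=p$ is $0$.
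\end{proof}

\section{Examples}\label{se:examples}

\subsection{Transport equation: a counterexample}\label{ss:transport}

Take $X=U=L^2(0,1)$, $B=I$, and
\[
Af=-f',\qquad D(A)=\{f\in H^1(0,1):\ f(0)=0\}.
\]
Then $(e^{rA}f)(\sigma)$ equals $f(\sigma-r)$ for $\sigma>r$ and $0$ otherwise. The semigroup is contractive and vanishes for $r\ge1$. So Assumption \ref{hp:main} holds with $M=e$, $\omega=1$, and Assumption \ref{hp:NC} holds with $T_0=1$.

The operator $e^{rA}e^{rA^*}$ is multiplication by the indicator function of $\{\sigma>r\}$. Therefore
\[
(Q_tf)(\sigma)=\sigma f(\sigma)\qquad\text{for }1\le t\le\infty .
\]
Thus $P_V(t)=I$ and $R_V(t)$ do not depend on $t\ge1$, and the left-hand sides of \eqref{eq:REX} and \eqref{eq:REH} are $0$.

Now let $x(\sigma)=y(\sigma)=\sigma$. Then $x\in D(A)\cap\Ran(Q_t)$, with $Ax\equiv-1$ and $Q_t^{-1}x\equiv1$. The right-hand side of both equations is
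\[
-2\langle Ax,Q_t^{-1}x\rangle_X-\|Q_t^{-1}x\|_X^2=2-1=1 .
\]
So neither equation holds on $D(A)\cap\Ran(Q_t)$, for any $t\ge1$. This agrees with \eqref{eq:exact}. Indeed $v(r)$ is the indicator function of $]0,1-r[$, so $\|v(r+h)-v(r)\|_U^2=h$ for $0\le r\le1-h$, and \eqref{eq:qv} gives $[x,x]_t=1$.

The maximal domain can be computed. Hardy's inequality gives $D(A)\subseteq\Ran(Q_t)$, and for $x\in D(A)$ formula \eqref{eq:exact} yields
\[
[x,x]_t=\int_0^1\Bigl(\frac{2xx'}{\sigma}-\frac{x^2}{\sigma^2}\Bigr)\ud\sigma=\int_0^1\Bigl(\frac{x^2}{\sigma}\Bigr)'\ud\sigma=x(1)^2 .
\]
Here we used $x(\sigma)^2/\sigma\le\int_0^\sigma|x'|^2\to0$ as $\sigma\to0$. Hence $D_t=H_0^1(0,1)$ for $t\ge1$.

Since $P_V$ is constant, the same example shows that the identity of $H$ need not satisfy the algebraic RE on the domain prescribed in \cite[Definition 3.6]{AG2}.

\subsection{Delay state equation}

Consider, as in \cite[Subsection 5.1]{AG}, the equation
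\[
\xi'(r)=a_0\xi(r)+a_1\xi(r-d)+b_0u(r),\qquad b_0\ne0,
\]
with $a_0,a_1$ such that the uncontrolled equation is exponentially stable. The state at time $r$ is $(\xi(r),\xi(r+\cdot))\in\mathbb R\times L^2(-d,0)$, and $D(A)$ consists of the pairs $(x_0,x_1)$ with $x_1\in H^1(-d,0)$ and $x_1(0)=x_0$.

Assumption \ref{hp:NC} holds for every $T_0>d$: let $\xi$ go linearly to $0$ on $[0,T_0-d]$ and stay there, and solve the equation for $u$. A solution with zero initial data belongs to $H^1(-d,t)$, so every reachable state lies in $D(A)$. By Subsection \ref{ss:general}, $\Ran(Q_t)\subseteq D(A)$. Corollary \ref{co:full}(a) gives $D_t=\Ran(Q_t)$ for $t\ge T_0$.

\subsection{Diagonal cases}

If $A$ is selfadjoint and $A\le-\omega I$, the semigroup is analytic. For every bounded $B$ satisfying Assumption \ref{hp:NC}, Corollary \ref{co:full}(b) gives $D_t=D(A)\cap\Ran(Q_t)$ for $t\ge T_0$. No commutation between $A$ and $BB^*$ is needed. This includes the Landau--Ginzburg example of \cite[Subsection 5.2]{AG}, where $A$ is the Dirichlet Laplacian and $B=I$.

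\appendix
\section{Pseudoinverses}

\begin{proof}[Proof of Lemma \ref{le:dual}]
Write $S=Q_t^{1/2}$.

(i) Since $Sp\in[\ker S]^\perp$, we have $S^{-1}Q_tp=Sp$. Hence $\langle Q_tp,y\rangle_t=\langle Sp,S^{-1}y\rangle_X=\langle p,y\rangle_X$.

(ii) If $x\in H_t$, then $|\langle x,p\rangle_X|=|\langle S^{-1}x,Sp\rangle_X|\le\|x\|_t\|Sp\|_X$. Conversely, suppose the stated inequality holds. Then $Sp\mapsto\langle x,p\rangle_X$ is a well defined linear functional on $\Ran(S)$, of norm at most $a$. By the Riesz theorem it is represented by some $z\in\overline{\Ran(S)}=[\ker S]^\perp$ with $\|z\|_X\le a$. So $x=Sz$ and $\|x\|_t=\|z\|_X\le a$.
\end{proof}

\end{document}
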